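# Facets of the equicut polytope with disconnected support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every facet of the cut polytope has a connected support graph, while de Souza and Laurent (1995) found facets of the equicut polytope whose support has two components. We ask how far the support of a facet can fall apart, for the equicut polytope of a complete graph $K_n$ with $n$ odd. For $n\ge 9$, the maximum number of components is exactly $\lfloor (n+1)/4\rfloor$, and it is attained by a cycle together with triangles. More generally, when $n$ is large enough, any finite family of facets of cut polytopes of complete graphs that miss the origin can be scaled and placed next to one cycle to form a facet. No large component is needed: for $n\ge 49$ there is a facet whose components all have seven or eight nodes, and all have seven if $7$ divides $n$. Seven cannot be improved: for $n\ge 97$, every disconnected support has a component with at least seven nodes. Both constructions also give facets of the cut polytope.

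## 1. Introduction

Let $K_n=(V,E)$ be the complete graph on $n=2p+1$ nodes. For $U\subseteq V$, the cut $\delta(U)$ consists of the edges with exactly one endnode in $U$. It is an *equicut* when $|U|$ equals $p$ or $p+1$. The convex hulls of the incidence vectors of all cuts and of all equicuts are the *cut polytope* $\mathcal P_C(K_n)$ and the *equicut polytope* $\mathcal P_{EC}(K_n)$.

The facial study of the equicut polytope began with Conforti, Rao and Sassano [5, 6] and was continued in [8, 9, 10]. Branch-and-cut algorithms for the minimum equicut problem are described in [1, 4], and [11] is the standard reference on the cut polytope. As in [9], we work with odd $n$ throughout.

The *support* of an inequality $a^Tx\ge a_0$ is the graph formed by the edges $e$ with $a_e\neq0$ and their endnodes. For a facet of the cut polytope, this graph is 2-connected [7]. De Souza and Laurent [9] discovered that connectivity can fail for the equicut polytope. Starting from the suspended trees of Boros and Hammer [3], they built facets whose support is a suspended tree together with either a triangle or a chorded pentagon. They also report an example from [8] in which the second component is a $K_7$, and they suggest that such examples continue with all odd complete graphs. Each of these supports has exactly two components, and one of them covers about half of the nodes. We know of no earlier facet of $\mathcal P_{EC}(K_n)$ with more than two components.

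This raises the question treated here: how disconnected can the support of a facet be? We measure this in two ways, by the number of components and by the size of the largest one.

For the first measure, we show that the maximum is $\lfloor (n+1)/4\rfloor$ for every odd $n\ge9$. The lower bound comes from a construction that places any number of facets of cut polytopes, none containing the origin, next to a suspended tree. A special case gives facets of the shape suggested in [9] for every odd complete graph.

For the second measure, one might expect that a large component is always needed to make the others interact. This is not so, because a congruence modulo 3 can play the same role. For every odd $n\ge49$ we obtain a facet whose components have at most eight nodes, and exactly seven when $7\mid n$. For odd $n\ge 97$, we prove that no facet has a disconnected support in which all components have at most six nodes.

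We write $x(F)=\sum_{e\in F}x_e$ for $F\subseteq E$, and $E(A)$ for the edge set of a subgraph $A$ or of the complete graph on a node set $A$. Since $\mathcal P_{EC}(K_n)$ is not full-dimensional, a facet has many defining inequalities. Our bounds apply to all of them.

The paper is organized as follows. Section 2 recalls the known results that we need and derives some properties common to all disconnected supports. Section 3 presents the first class of facets and the bound on the number of components. Section 4 presents the second class and the bound on their size. The proofs of the four main theorems are collected in Section 5, and Section 6 lists some open questions.

## 2. Some preliminary results

We use three known facts.

**Theorem 2.1** (Barahona and Mahjoub [2]). *The cut polytope is full-dimensional. For $k\ge1$, the clique inequality $x(E)\le k(k+1)$ defines a facet of $\mathcal P_C(K_{2k+1})$.*

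**Theorem 2.2** (Conforti et al. [5]). *The affine hull of $\mathcal P_{EC}(K_{2p+1})$ is the hyperplane $x(E)=p(p+1)$.*

Let $T$ be a tree in $K_n$ with node degrees $d_u$, and let $u_0\notin V(T)$. The *suspended tree* with apex $u_0$ is the support of
$$\omega(T,u_0)x=\sum_{u\in V(T)}(2-d_u)\,x_{u_0u}+x(E(T)).$$
It is connected, and it is a cycle when $T$ is a path.

**Lemma 2.3** (de Souza and Laurent [9, Lemma 4.1]). *If $u_0\notin U$, the value of $\omega(T,u_0)x$ at $\delta(U)$ is twice the number of components of the subgraph of $T$ induced by $U\cap V(T)$.*

We encode a cut by a sign vector $y\in\{\pm1\}^V$, so that $x_{uv}=(1-y_uy_v)/2$, and we put $\sigma=\sum_u y_u$. A *quadratic* is a multilinear polynomial of degree at most two in $y$. It is *even* if it has no linear terms. The even quadratics are exactly the affine functions of $x$. In particular,
$$\sigma^2-1=4\,\bigl(p(p+1)-x(E)\bigr).$$

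Each equicut has exactly one sign vector with $\sigma=1$. A *root* of a valid inequality $a^Tx\ge a_0$ is a sign vector with $\sigma=1$ at which the slack $f=a^Tx-a_0$ vanishes. If a quadratic $q$ has linear part $L$, then $\tilde q=q-L+\sigma L$ is even and agrees with $q$ when $\sigma=1$. By Theorem 2.2, the usual facet criterion therefore reads as follows.

**Lemma 2.4.** *Let $a^Tx\ge a_0$ be valid for $\mathcal P_{EC}(K_n)$, and suppose that the entries of $a$ are not all equal. The following are equivalent:*

(i) *the inequality defines a facet;*

(ii) *every even quadratic vanishing at all roots has the form $\alpha f+\beta(\sigma^2-1)$;*

(iii) *every quadratic vanishing at all roots agrees with a multiple of $f$ when $\sigma=1$.*

**Definition 2.5.** The *parts* of $a^Tx\ge a_0$ are the node sets of the components of its support, together with the singletons formed by the remaining nodes.

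A *state* of a part $A$ is a vector in $\{\pm1\}^A$, and its *imbalance* $s_A$ is the sum of its entries. Its *cost* $h_A$ is the value of $\sum_{e\in E(A)}a_ex_e$ minus the minimum of this sum over all states. States of cost zero are *ground* states, and the others are *excited*. We denote by $\varphi_A(s)$ the least cost of a state of imbalance $s$, with $\varphi_A(s)=\infty$ if there is no such state. A part is *thin* if some nonzero linear form vanishes on all its ground states.

A *configuration* on a set of parts is a choice of a state for each of them. Its *total* is the sum of their imbalances. It is a *ground configuration* if all its states are ground states.

With this notation,
$$f=\sum_A h_A-g$$
for a constant $g$. Validity says that every configuration on all parts with total $\pm1$ costs at least $g$.

*Flipping* a state, that is, negating it, does not change its cost. Hence $\varphi_A(-s)=\varphi_A(s)$. To *balance* a configuration is to take its parts one at a time and give each the sign opposite to the running total. A part of imbalance $\pm t$ then changes the absolute value $R$ of the total to $|R-t|$. If all imbalances are at most $b$ in absolute value, so is the balanced total.

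**Lemma 2.6.** *Let $a^Tx\ge a_0$ define a facet of $\mathcal P_{EC}(K_n)$, and let its support have $c\ge2$ components.*

(i) *We have $g>0$. Thus no ground configuration on all parts has total $\pm1$.*

(ii) *At every root, $h_A=\varphi_A(s_A)$ for each part $A$.*

*If $c\ge3$, then moreover:*

(iii) *No nonzero quadratic in the variables of a single part vanishes at all roots.*

(iv) *Given nonzero linear forms on two different parts, some root makes both nonzero. In particular, any two thin parts are excited together at some root.*

**Proof.** (i) A root exists, so $g\ge0$. Suppose $g=0$, and let $A$ be a component. Then $h_A$ vanishes at all roots, so $h_A=\alpha f+\beta(\sigma^2-1)$. The coefficient of a pair of nodes in different parts gives $\beta=0$. The coefficient of an edge of another component then gives $\alpha=0$. Hence $h_A=0$, which is false.

(ii) Otherwise, a cheaper state of the same imbalance would give an equicut that violates the inequality.

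(iii) Let $q$ be such a quadratic on $A$, and write $\tilde q=\alpha f+\beta(\sigma^2-1)$. The coefficients of $\tilde q$ vanish on all pairs outside $A$. There are two components outside $A$, so $\beta=\alpha=0$ as in (i). The coefficients of $\tilde q$ between $A$ and its complement are those of the linear part of $q$. That part is therefore zero, and $q=\tilde q=0$.

(iv) Otherwise, the product of the two forms equals $\alpha f+\beta(\sigma^2-1)$. It is nonzero, and it involves no node of some third component. As in (i), this gives $\beta=\alpha=0$, a contradiction. □

The passage to the cut polytope follows the method of [9, Remark 2].

**Lemma 2.7.** *Let $a^Tx\ge a_0$ define a facet of $\mathcal P_{EC}(K_n)$. Suppose that the minimum of $a^Tx$ over all cuts is $a_0-2$, and that it is attained with $\sigma=3$. Then*
$$x(E)-a^Tx\le p(p+1)-a_0 \tag{1}$$
*defines a facet of $\mathcal P_C(K_n)$.*

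**Proof.** The slack of (1) is $f+(\sigma^2-1)/4$. It equals $f$ on equicuts, and it is at least $-2+2=0$ on the other cuts. The face defined by (1) is proper. It contains a face of dimension $|E|-2$ in the hyperplane $x(E)=p(p+1)$, together with a point outside that hyperplane. □

## 3. Compound suspended-tree inequalities

In this section we place several facets of cut polytopes next to one suspended tree. We then show that this construction gives the largest possible number of components.

**Definition 3.1.** Let $A_1,\dots,A_m$, with $m\ge1$, be disjoint sets of at least three nodes each. For each $i$, let $b^ix\le\beta_i$ define a facet of the cut polytope of the complete graph on $A_i$, with $\beta_i>0$. Let $h_i=\beta_i-b^ix$, let $Z_i\subseteq\{\pm1\}^{A_i}$ be the set of zeros of $h_i$, and let $t_i$ be the largest imbalance in $Z_i$.

The constant vectors are not in $Z_i$, so $t_i\le|A_i|-2$. Scale the $i$th inequality so that the minimum of $h_i$ over the vectors of imbalance greater than $t_i$ is 2.

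Take a further set $V'$ of $z\ge0$ nodes, and put $\tau=z+\sum_i t_i$. Finally, take a tree $T$ on $\tau+2$ new nodes, and a new node $u_0$. Let $V$ consist of all these nodes. The *compound suspended-tree inequality* is
$$\omega(T,u_0)x-\sum_{i=1}^m b^ix\ \ge\ 2-\sum_{i=1}^m\beta_i. \tag{2}$$

Here $n=2z+3+\sum_i(t_i+|A_i|)$, which is odd because $t_i$ and $|A_i|$ have the same parity. The components of the support of (2) are the suspended tree and the supports of $b^1,\dots,b^m$.

**Proposition 3.2.** *Inequality* (2) *is valid for $\mathcal P_{EC}(K_n)$.*

**Proof.** The slack is $\omega(T,u_0)x+\sum_ih_i-2$. If an equicut splits $V(T)\cup\{u_0\}$, then $\omega(T,u_0)x\ge2$ by Lemma 2.3. Otherwise these $\tau+3$ nodes have the same sign, so the remaining nodes have imbalance at least $\tau+2$ in absolute value. Then some $A_i$ has imbalance greater than $t_i$ in absolute value, and $h_i\ge2$. □

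Suppose that $|A_i|=2k_i+1$ and that the $i$th inequality is the clique inequality. Then $h_i=(s^2-1)/4$, where $s$ is the imbalance. So $t_i=1$, and no scaling is needed. If this holds for every $i$, then $|V(T)|=p+1-\sum_ik_i$ and (2) becomes
$$\omega(T,u_0)x-\sum_{i=1}^m x(E(A_i))\ \ge\ 2-\sum_{i=1}^m k_i(k_i+1). \tag{3}$$

Recall that a *star* is a tree in which one node is adjacent to all the others. The next theorem is proved in Section 5.

**Theorem 3.3.** *Inequality* (2) *defines a facet of $\mathcal P_{EC}(K_n)$ in each of the following cases:*

(i) *it has the form* (3), *and $T$ is not a star;*

(ii) *$T$ is a path, and $z>\sum_i|A_i|$.*

By case (ii), any given finite family of facets of cut polytopes of complete graphs, none containing the origin, appears among the components of a single facet for all sufficiently large odd $n$.

**Remark 1.** For $m=k_1=1$, inequality (3) is inequality (10) of [9]. For $m=1$ and $k_1=k$, its support consists of a suspended tree with $|V(T)|=p+1-k$ and a $K_{2k+1}$. This is the shape suggested in the concluding section of [9], and Theorem 3.3 gives such a facet whenever $p\ge k+3$. For $k=2$ it is not the chorded pentagon inequality of [9], whose $K_5$ carries weights of both signs.

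Now let $n\ge9$ be odd, and write $n=4m+2z+3$ with $z\in\{0,1\}$. Take $m$ triangles $\Delta_i$, and let $T$ be a path on $m+z+2\ge4$ nodes. By Theorem 3.3(i),
$$x(E(C))-\sum_{i=1}^m x(E(\Delta_i))\ \ge\ 2-2m \tag{4}$$
defines a facet, where $C$ is a cycle on $m+z+3$ nodes disjoint from the triangles. Its support is planar and has $m+1=\lfloor(n+1)/4\rfloor$ components. The main result of this section, also proved in Section 5, is that this cannot be exceeded.

**Theorem 3.4.** *For odd $n\ge9$, the maximum number of components in the support of a facet defining inequality of $\mathcal P_{EC}(K_n)$ is $\lfloor(n+1)/4\rfloor$. If $n=4c-1$, every such support with $c$ components consists of $c-1$ triangles and one component on $c+2$ nodes.*

**Remark 2.** Give the sign $+1$ to $V(T)\cup\{u_0\}$ and the sign $-1$ to $V'$. On each $A_i$, choose a vector of $Z_i$ with imbalance $-t_i$. Then $\sigma=3$, and the slack of (2) takes its least possible value $-2$. By Lemma 2.7, every facet in Theorem 3.3 gives a facet (1) of the cut polytope.

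## 4. Heptagon-wheel inequalities

The suspended tree in (2) has at least as many nodes as there are other components. We now describe facets in which all components are small.

**Definition 4.1.** The *chorded heptagon* is the complete graph on $\mathbb Z_7$ in which the edges joining nodes at cyclic distance $1,2,3$ have weights $7,-5,1$, respectively.

The *chorded wheel* is the complete graph on $\mathbb Z_7$ and one further node, the hub. The seven edges at the hub and the seven rim edges $\{i,i+1\}$ have weight $-2$. The other fourteen edges have weight $1$.

Partition $V$ into *blocks*, of which $m_7$ have seven nodes and $m_8$ have eight. Since $n$ is odd, $m_7$ is odd. Put a chorded heptagon on each block of size seven and a chorded wheel on each block of size eight. Let $a$ be the resulting weight vector, with weight zero between blocks. The *heptagon-wheel inequality* is
$$a^Tx\ \ge\ 2-2m_7-14m_8. \tag{5}$$

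Every node of the chorded heptagon has weighted degree 6, so the cut $\delta(S)$ has weight $6|S|-2a(E(S))$. The minimum is $-2$, and the costs are as follows.

| Smaller shore | Absolute imbalance | Cost |
|---|---|---|
| empty | 7 | 2 |
| one node | 5 | 8 |
| two nodes at distance 1; 2; 3 | 3 | 0; 24; 12 |
| three nodes with distances (1,1,2); (1,3,3); (1,2,3); (2,2,3) | 1 | 2; 2; 14; 38 |

In the chorded wheel, give the hub the sign $+1$. Let $S$ be the set of rim nodes with sign $+1$, let $k=|S|$, and let $e$ be the number of rim edges inside $S$. The imbalance is $2k-6$, and the cut has weight
$$-2(7-k)-3(2k-2e)+k(7-k)=6e+k(3-k)-14.$$
The least possible $e$ is $\max(0,2k-7)$. Hence the minimum weight is $-14$, and the cost is $6e+k(3-k)$. For $k=0,1,\dots,7$, the least costs are
$$0,\ 2,\ 2,\ 0,\ 2,\ 8,\ 12,\ 14.$$
Thus the slack of (5) is $\sum_Ah_A-2$.

**Proposition 4.2.** *Inequality* (5) *is valid for $\mathcal P_{EC}(K_n)$.*

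**Proof.** In an equicut, the imbalances of the blocks add up to $\pm1$. One of them is therefore not divisible by 3. By the computations above, that block costs at least 2. □

For a block $A$, let $Z_A$ be its set of ground states and $Y_A$ its set of states of cost 2. Put $d_A=3$ for a heptagon and $d_A=0$ for a wheel.

**Lemma 4.3.** *Let $A$ be a block.*

(i) *The imbalances occurring in $Z_A$ are $\pm3$ for a heptagon and $0,\pm6$ for a wheel. Up to sign, those occurring in $Y_A$ are $1,7$ for a heptagon and $-2,4$ for a wheel.*

(ii) *The ground states of imbalance $d_A$ affinely span the hyperplane $s_A=d_A$. Consequently, $Z_A$ spans $\mathbb R^A$.*

(iii) *An even quadratic on $A$ that vanishes on $Z_A\cup Y_A$ is zero.*

**Proof.** Statement (i) is read off from the costs.

(ii) Let $\mathbf e_i$ denote the unit vectors. In a heptagon, the differences between ground states of imbalance 3 include multiples of all $\mathbf e_i-\mathbf e_{i+2}$. These span the vectors of sum zero.

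In a wheel, the ground states with $S=\{i,i+2,i+4\}$ and $S=\{i+2,i+4,i+6\}$ differ by a multiple of $\mathbf e_i-\mathbf e_{i-1}$. So these states affinely span the set of vectors with $s_A=0$ and hub coordinate 1. Together with their negatives, they span the hyperplane.

In both cases, a ground state of imbalance $d_A-6$ lies outside the hyperplane.

(iii) In a heptagon, the constant states lie in $Y_A$. So the quadratic is a linear function $\sum b_{ij}x_{ij}$. Put $\rho_i=\sum_jb_{ij}$. Vanishing at the shores $\{i,i+1\}$, $\{i-1,i,i+1\}$ and $\{i-3,i,i+3\}$ gives, in turn,
$$2b_{i,i+1}=\rho_i+\rho_{i+1},\qquad 2b_{i-1,i+1}=-\rho_i,\qquad 2(b_{i,i+3}+b_{i,i-3})=\rho_i .$$
Adding over the edges at $i$, we get
$$2\rho_i=(2\rho_i+\rho_{i-1}+\rho_{i+1})-(\rho_{i-1}+\rho_{i+1})+\rho_i .$$
Hence $\rho_i=0$ for all $i$, and $b$ vanishes at distances 1 and 2. The edges of distance 3 form an odd cycle along which $b$ alternates in sign, so $b$ vanishes there too.

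In a wheel, write the quadratic as a polynomial of degree two in the indicator vector of $S$. It vanishes at the empty set, at the singletons and at the pairs that are not rim edges. So only the coefficients of the rim edges can be nonzero. It also vanishes at $\{i,i+1,i+3,i+5\}$, whose only rim edge is $\{i,i+1\}$. These coefficients are therefore zero as well. □

The next two theorems are the main results of this section. Both are proved in Section 5.

**Theorem 4.4.** *If $m_7+m_8\ge7$, then* (5) *defines a facet of $\mathcal P_{EC}(K_n)$.*

Every odd $n\ge49$ can be written as $7m_7+8m_8$, and then $m_7+m_8\ge7$. So for every such $n$ there is a facet whose components all have seven or eight nodes. If $7\mid n$, we may take $m_8=0$.

**Theorem 4.5.** *Let $n\ge97$ be odd. If the support of a facet defining inequality of $\mathcal P_{EC}(K_n)$ is disconnected, then it has a component with at least seven nodes.*

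Thus, for odd $n\ge97$, the least possible size of the largest component of a disconnected support is seven or eight, and it is seven when $7\mid n$. Some lower bound on $n$ is needed: for $n=15$, the support of (4) is a 6-cycle with three triangles.

**Remark 3.** As $m_7$ is odd, the blocks have a ground configuration of total 3. By Lemma 2.7, every facet in Theorem 4.4 also gives a facet (1) of the cut polytope.

## 5. Proofs

The two facet proofs use Lemma 2.4, and the two bounds use Lemma 2.6.

**Proof of Theorem 3.3.** Let $\Omega$ be the set of sign vectors $w$ on $V'\cup A_1\cup\dots\cup A_m$ whose restriction to each $A_i$ lies in $Z_i$. For any vector $w$ on these nodes, let $r(w)$ be the sum of its entries, and put $k(w)=1+(\tau+r(w))/2$.

(a) *Each $Z_i$ spans $\mathbb R^{A_i}$.* Suppose that a linear form $\ell\ne0$ vanishes on $Z_i$. For every $u\in A_i$, the product $\ell y_u$ is a nonzero even quadratic vanishing on $Z_i$. Since $h_i$ defines a facet of a full-dimensional polytope, $\ell y_u$ is a nonzero multiple of $h_i$.

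It follows that every $y_uy_v$ is constant on the set where $\ell\neq0$. This set then has at most two points. But a nonzero linear form is nonzero on at least half of the $2^{|A_i|}\ge8$ sign vectors, a contradiction.

(b) *On $\Omega$, the function $k$ takes every value $1,\dots,\tau+1$.* This is clear in case (i). In case (ii), start with each $A_i$ at imbalance $-t_i$, and flip these sets one at a time. Each flip changes their total by at most $2z$, while $V'$ can contribute any of $-z,-z+2,\dots,z$. So $r$ takes every value $-\tau,-\tau+2,\dots,\tau$.

(c) *There is an integer $k^*$ such that, for every node $u$ of $T$, the forest $T-u$ has a component with at least $k^*$ nodes, and such that the vectors $w\in\Omega$ with $k(w)=k^*$ affinely span the hyperplane $k(w)=k^*$.*

In case (i), take $k^*=2$. The first property holds because $T$ is not a star. The vectors in question are those in which exactly one clique or node of $V'$ has imbalance $1$ and all the others have imbalance $-1$. Their differences generate the vectors of sum zero on each clique. They also transfer imbalance between any two cliques or nodes of $V'$. This gives the second property.

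In case (ii), take $k^*=\lfloor\tau/2\rfloor+1$. The first property holds for a path on $\tau+2$ nodes. The condition $k(w)=k^*$ fixes $r(w)$ at $0$ or $-1$. Since $z\ge\sum_it_i+3$, every element of $Z_1\times\dots\times Z_m$ extends to such a vector $w$, with both signs present on $V'$. Permuting the signs on $V'$ generates all vectors of sum zero on $V'$. By (a) and the symmetry $Z_i=-Z_i$, the product of the $Z_i$ affinely spans its whole space. The second property follows.

(d) Let $q$ be an even quadratic vanishing at all roots. It suffices to consider sign vectors with $y_{u_0}=1$. Describe such a vector by $w$ and by the set $S$ of nodes of $T$ with sign $-1$. Then
$$q=q_0(w)+\sum_{u\in S}\ell_u(w)+\sum_{\{u,v\}\subseteq S}\gamma_{uv},$$
where $q_0$ is a quadratic and each $\ell_u$ is affine.

We have $\sigma=2k(w)+1-2|S|$. So, by Lemma 2.3, $q$ vanishes whenever $w\in\Omega$ and $S$ induces a subtree with $k(w)$ or $k(w)+1$ nodes.

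Call $(S,u)$ *admissible* if $S$ induces a nonempty subtree and $u\notin S$ is adjacent to it. Comparing $S$ with $S\cup\{u\}$ gives
$$\ell_u(w)+\sum_{v\in S}\gamma_{uv}=0\qquad\text{for } w\in\Omega \text{ with } k(w)=|S|.$$
By (c), every $u$ belongs to an admissible pair with $|S|=k^*$, and hence $\ell_u$ is constant on the hyperplane $k(w)=k^*$. Thus $\ell_u=\lambda_u+\mu_uk(w)$ for some scalars $\lambda_u,\mu_u$. By (b),
$$\lambda_u+\mu_u|S|+\sum_{v\in S}\gamma_{uv}=0\qquad\text{for every admissible }(S,u). \tag{6}$$

(e) Let $u,v$ be nonadjacent in $T$, and let $S$ be the node set of the path between them, with $u$ removed. Applying (6) to $S$ and to $S\setminus\{v\}$ gives $\gamma_{uv}=-\mu_u$. By symmetry, $\mu_u=\mu_v$. The complement of a tree that is not a star is connected, so all $\mu_u$ are equal.

In $(\sigma^2-1)/4=(|S|-k(w))(|S|-k(w)-1)$, the coefficient corresponding to $\mu_u$ is $-2$. After subtracting a multiple of $\sigma^2-1$, we may therefore assume that all $\mu_u$ are zero.

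Then $\gamma_{uv}=0$ for nonadjacent $u,v$. For adjacent $u,v$, equation (6) with $|S|=1$ gives $\gamma_{uv}=-\lambda_u=-\lambda_v$. So all $\lambda_u$ have a common value $\lambda$, and $q-q_0(w)$ is $\lambda$ times the number of components induced by $S$. After subtracting $\lambda f/2$, we may assume that $q$ depends on $w$ alone. It then vanishes on all of $\Omega$.

(f) Fix $w\in\Omega$, and multiply each $A_i$ and each node of $V'$ by its own sign. The value of $q$ is a multilinear polynomial in these signs. It vanishes identically, so all its coefficients vanish. By (a), $q$ therefore has no linear terms and no terms joining two different sets $A_i$ or nodes of $V'$.

Thus $q$ is a sum of even quadratics on the sets $A_i$, and the $i$th of them is constant on $Z_i$. Since $h_i$ defines a facet and $q$ vanishes on $\Omega$, we obtain $q=\sum_i\nu_ih_i$ for some scalars $\nu_i$.

Finally, fix $i$. Put $S=\emptyset$, and choose on $A_i$ a vector with $h_i=2$ and imbalance $-s$, where $s\ge t_i+2$. We obtain a root if the other sets $A_j$ take vectors of $Z_j$ and, together with $V'$, have total $-(\tau+2-s)$.

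In case (i) we have $s=3$, and we give each of them imbalance $-1$. In case (ii) we have $0\le\tau+2-s\le\tau-t_i$, and the argument of (b) applies with $A_i$ omitted. At this root $q=2\nu_i$, so $\nu_i=0$. Lemma 2.4(ii) completes the proof. □

**Proof of Theorem 3.4.** Inequality (4) gives the lower bound. Consider a facet defining inequality whose support has $c$ components. As $n\ge9$, we may assume $c\ge3$, so all of Lemma 2.6 applies.

(a) *No component has two nodes.* Suppose that $\{u,v\}$ is one. Apply Lemma 2.6(iii) to $(1+y_u)(1+y_v)$ and to $(1+y_u)(1-y_v)$. This gives a root with $(y_u,y_v)=(1,1)$ and a root with $(y_u,y_v)=(1,-1)$. Changing $y_u$ to $-1$ turns each into another equicut, with slack $a_{uv}$ and $-a_{uv}$ respectively. Hence $a_{uv}=0$, a contradiction.

*A component on three nodes is a triangle with equal weights.* The indicator function of each cut of a 3-set is an even quadratic. By Lemma 2.6(iii), each of the three nonempty cuts therefore occurs at a root. By Lemma 2.6(ii) they have the same cost, so the three weights are equal.

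Let there be $m_+$ triangles of positive weight and $m_-$ of negative weight, and put $m=m_++m_-$. The ground states of a positive triangle are the constant ones, so it is thin. The ground states of a negative triangle are those of imbalance $\pm1$.

(b) *Suppose $m\ge2$, and let $R$ be the total of a ground configuration on the parts that are not triangles. Then $|R|\ge m+3$, and equality implies $m_+=0$.*

Since $n$ is odd, $R\equiv m+1\pmod 2$. If the claim fails, then either $|R|\le m+1$, or $|R|=m+3$ and $m_+\ge1$. Add the triangles in ground states by balancing, starting with the positive ones. After the positive triangles, the absolute total is at most $\max(m_-+1,3)$. After the negative ones, it is at most $\max(1,3-m_-)$.

The final total is odd and is not $\pm1$. So $m_-=0$, and we may take the total to be 3. Since $|R|<3m+3$, some triangle $\Delta$ has imbalance $+3$. Changing it to imbalance 1 gives an equicut, so every excited state of $\Delta$ costs at least $g$. Thus $\Delta$ is never excited together with another part at a root. This contradicts Lemma 2.6(iv), because $\Delta$ and a second positive triangle are thin.

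(c) If $m\le1$, then $n\ge3m+4(c-m)\ge4c-1$. Suppose $m\ge2$. Balancing the parts that are not triangles gives a total no larger than the size of the largest of them. By (b), some component $B$ has at least $m+3$ nodes. Hence
$$n\ge3m+(m+3)+4(c-m-1)=4c-1.$$
This proves the upper bound.

(d) Suppose now that $n=4c-1$ and $m\ge2$. Then $|B|=m+3\ge5$, and all parts other than $B$ and the triangles have four nodes.

If $B$ had a nonconstant ground state, or a part with four nodes had a ground state of nonzero imbalance, then balancing these parts, starting with $B$, would give $|R|<m+3$. By (b), neither can happen. So all these parts are thin, $|R|=m+3$, and $m_+=0$.

A nonconstant state of $B$ has imbalance at most $m+1$ in absolute value. Ground states of the other parts therefore complete it to an equicut, so it costs at least $g$. By Lemma 2.6(iv), $B$ is the only thin part. Hence no part has four nodes, $c=m+1$, and $|B|=c+2$.

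(e) It remains to exclude $n=4c-1$ with $m\le1$. In that case the parts are one triangle and at least two components on four nodes.

Let $A$ be one of the latter. The other parts have a ground configuration of total 1 or 3. So $A$ has no ground state of imbalance 2, and it does not have ground states of both imbalances 0 and 4. Hence $A$ is thin.

Balancing all parts gives a ground configuration of total 3. Take a part of positive imbalance $t$ in it. Then $t\ge3$, since otherwise flipping that part would give total $\pm1$. So its state is constant. Replacing $t$ by $t-2$ or $t-4$ gives an equicut, so all its nonconstant states cost at least $g$. This part is thin and is never excited together with another part at a root. Another thin part exists, contradicting Lemma 2.6(iv). □

**Proof of Theorem 4.4.** Let $q$ be a quadratic vanishing at all roots, and let $q_{uv}$ be its coefficient of $y_uy_v$. We may subtract from $q$ any product of $\sigma-1$ with an affine function, since this does not change its values when $\sigma=1$.

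(a) *Completing a configuration to a root.* By Lemma 4.3(i), the totals of the ground configurations on $r$ blocks include every multiple of 3 that has the correct parity and absolute value at most $3r$.

Suppose that all but $r+1$ blocks have been given ground states, with total $R$ and $|R|\le3r-3$. Give one free block $A$ a state of $Y_A$ with imbalance $s\in\{1,-2\}$. Give the other $r$ blocks ground states with total $1-s-R$; the parity is correct because $n$ is odd. The result is a root, and the completion can be chosen to depend only on $R$ and on the set of free blocks.

There are at least seven blocks. So this applies to any two blocks with $|R|\le9$, and to any four blocks with $|R|\le3$. Similarly, every state of $Y_A$ with imbalance in $\{1,7,-2,4\}$ is completed to a root by ground states of the other blocks.

(b) *Removing the terms between blocks.* For two blocks $A,B$, the ground configurations of total $d_A-d_B\in\{0,\pm3\}$ affinely span the hyperplane of vectors with that total. Indeed, by Lemma 4.3(ii), those with imbalances $(d_A,-d_B)$ span an affine subspace of codimension two, and there is also one with imbalances $(d_A-6,\,6-d_B)$. The same holds for the opposite total.

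Take two disjoint pairs of blocks, and choose the signs of their totals so that the sum is $0$ or $\pm3$. By (a), all combinations of these configurations have a common completion to a root. Taking differences on both pairs, we get $\sum_{u,v}q_{uv}\xi_u\eta_v=0$ for all vectors $\xi$ and $\eta$ of sum zero supported on the first and the second pair, respectively. Consequently,
$$q_{uv}+q_{u'v'}=q_{uv'}+q_{u'v} \tag{7}$$
whenever no block meets both $\{u,u'\}$ and $\{v,v'\}$.

Choose nodes $v_1,v_2,v_3$ in different blocks, and let $A$ be the block of $v_1$. Subtracting $(\sigma-1)\sum_u\lambda_uy_u$ lowers each $q_{uv}$ by $\lambda_u+\lambda_v$ and preserves (7). We can therefore arrange that
$$q_{v_2v_3}=0,\qquad q_{v_1v}=0\ \ (v\notin A),\qquad q_{uv_2}=0\ \ (u\in A).$$

With $u'=v_1$ and $v'=v_2$, equation (7) gives $q_{uv}=0$ for $u\in A$ and $v\notin A$. For $u,v,v'$ outside $A$, with $v$ and $v'$ outside the block of $u$, equation (7) with $u'=v_1$ gives $q_{uv}=q_{uv'}$. So all remaining coefficients between blocks equal $q_{v_2v_3}=0$. Thus $q=\sum_A\psi_A$, where $\psi_A$ is a quadratic on the block $A$.

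(c) *Removing the linear terms.* Let $A\ne B$ be blocks. Let $y,y'\in Z_A$ and $w,w'\in Z_B$ satisfy $s_A(y)-s_A(y')=s_B(w)-s_B(w')=6$. The configurations $(y,w')$ and $(y',w)$ have the same total, which is at most 6 in absolute value. By (a),
$$\psi_A(y)-\psi_A(y')=\psi_B(w)-\psi_B(w').$$
All such differences, in all blocks, therefore have one value $6\kappa$. By Lemma 4.3(i), $\psi_A-\kappa s_A$ is constant on $Z_A$.

After subtracting $\kappa(\sigma-1)$ from $q$, we may assume that each $\psi_A$ is constant on $Z_A$. This set is symmetric and spans $\mathbb R^A$, so $\psi_A$ has no linear terms. Collecting the constants, we can write $q=\sum_A\psi_A-\mu$, where each $\psi_A$ is even and vanishes on $Z_A$.

(d) Up to sign, every state of $Y_A$ occurs in a root in which all other blocks are in ground states. Hence $\psi_A=\mu$ on $Y_A$. By Lemma 4.3(iii), $\psi_A=\mu h_A/2$. Therefore $q=\mu f/2$, and Lemma 2.4(iii) applies. □

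The last proof needs an arithmetic fact.

**Lemma 5.1.** *Consider integers of absolute value at most 6, not all divisible by 3, whose sum is odd. Their signs can be changed so that the sum becomes 1, 5 or 7.*

**Proof.** Some signed sum is not divisible by 3. Let $r$ be the least positive one, and suppose that $r\ge11$. It suffices to find positive terms whose sum $u$ satisfies $0<u<r$ and $3\nmid r-2u$, since flipping them contradicts the choice of $r$.

If $r\equiv2\pmod3$, any $u\in\{2,3,5,6,8\}$ will do. If no single term works, all positive terms are 1 or 4, and any two of them work.

If $r\equiv1\pmod3$, then $r\ge13$, and any $u\in\{3,4,6,7,10\}$ will do. If no single term works, all positive terms are 1, 2 or 5. If a 5 is present, take it with any other positive term. Otherwise, some partial sum equals 3 or 4. □

**Proof of Theorem 4.5.** Suppose that the support is disconnected and that every part has at most six nodes. Since $n\ge97$, there are at least 17 parts.

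For a part $A$ and $S\subseteq A$, let $h(S)$ be the cost of the state that equals $-1$ exactly on $S$. As $h$ has degree two, for $|S|=k\ge2$ we have
$$h(S)=\sum_{\{u,u'\}\subseteq S}h(\{u,u'\})-(k-2)\sum_{u\in S}h(\{u\})+\binom{k-1}{2}h(\emptyset). \tag{8}$$
This identity is checked on the monomials of degree 0, 1 and 2 in the indicator vector of $S$.

(a) *A reference configuration.* Fix a ground configuration on all parts whose total $D$ is positive and as small as possible. Let $t_A$ be the imbalance of $A$ in it. By balancing and Lemma 2.6(i), $D\in\{3,5\}$. Flipping one part shows that $t_A>0$ implies $t_A\ge D$. Changing the state of one part shows that
$$\varphi_A(t_A-D+1)\ge g\qquad\text{and}\qquad\varphi_A(t_A-D-1)\ge g. \tag{9}$$

The values $|t_A|$ that equal 1 or 2 add up to at most 3. Otherwise, balancing these parts last would give a total of absolute value at most 2, hence $\pm1$. In particular there are at most three singleton parts. So the support has at least three components, and all of Lemma 2.6 applies.

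Let $N$ be the number of parts with $t_A\ge0$, and let $P$ be the sum of the positive $t_A$. The negative imbalances add up to $D-P$. Counting the parts, we obtain
$$17\le N+3+\lfloor(P-D)/3\rfloor. \tag{10}$$

We shall often use the following consequence of Lemma 2.6(ii): if $A$ is excited together with another part at a root, then $0<\varphi_A(s_A)<g$ there.

(b) *The case $D=5$.* If $N\le2$, then $P\le12$, contradicting (10). So $N\ge3$.

A part with $t_A\ge0$ has $t_A\in\{0,5,6\}$. Put $\alpha_A=\varphi_A(t_A-2)$, which is positive because $D\neq3$. By (9), every state of $A$ whose imbalance is neither $\pm t_A$ nor $\pm(t_A-2)$ costs at least $g$. So the ground states of $A$ all have imbalance zero or are all constant, and $A$ is thin.

Let $A$ and $B$ be two such parts. They are excited together at some root, so $\alpha_A+\alpha_B\le g$. Lowering both imbalances by 2 in the reference configuration gives an equicut, so $\alpha_A+\alpha_B\ge g$. Since $N\ge3$, it follows that $\alpha_A=g/2$ for all these parts.

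Now take $A$ with $t_A>0$, so that $t_A=|A|$ and $h(\emptyset)=0$. Suppose that $h(\{u\})\ne g/2$ and $h(\{v\})\ne g/2$ for two nodes $u,v\in A$. Then $y_u-y_v$ vanishes at every root at which another part is excited. This contradicts Lemma 2.6(iv), since another thin part exists. Hence there is a node $v\in A$ with $h(\{u\})=g/2$ for all $u\in A\setminus\{v\}$.

By (9), every pair costs at least $g$. So (8) gives $h(S)\ge g|S|/2$ for all $S\subseteq A\setminus\{v\}$.

By Lemma 2.6(iii), some root has $y_v=-1$ and $y_u=1$ for a node $u\in A$. Let $k$ be the number of nodes of $A$ with sign $+1$ at this root. The last inequality shows that $k\in\{1,2\}$. Replace the state of $A$ by the constant state $-1$, so that the total becomes $1-2k$. For $k=1$ we obtain an equicut of cost less than $g$. For $k=2$ we obtain a ground configuration of total $-3$. Both are impossible.

From now on, $D=3$.

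(c) *No part has ground states of both imbalances 0 and 6.* Suppose that $B$ does. Choose states for the other parts whose imbalances are not all divisible by 3. By Lemma 5.1, they can be flipped to have total 1, 5 or 7, and a ground state of $B$ then completes them to an equicut. Hence, in every part other than $B$, a state whose imbalance is not divisible by 3 costs at least $g$.

In particular, the other parts have a ground configuration of total 3. So $B$ has no ground state of imbalance $\pm2$ or $\pm4$. Thus the ground states of all parts have imbalances divisible by 3.

Let $A$ be a part of odd size. Its ground states have imbalance $\pm3$, so $|A|\in\{3,5\}$. If $A$ is excited at a root, its imbalance there is not $\pm3$, and it costs at least $g$. All other parts are then in ground states, so $s_A\equiv1\pmod3$. That is, $s_A\in\{1,-5\}$.

If two nodes $u,v\in A$ had the same sign in every ground state, the nonzero quadratic $(y_u-y_v)(s_A-1)$ would vanish at all roots. By Lemma 2.6(iii), no such nodes exist. Hence $|A|=5$, and there is a node $v$ with $h(\{u\})=0$ for all $u\in A\setminus\{v\}$.

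Every pair costs at least $g$. So (8) gives $h(S)>g$ for all $S\subseteq A\setminus\{v\}$ with $|S|\ge3$. The states of $A$ that occur at roots therefore comprise at most eight of imbalance $\pm3$, six of imbalance 1 and one of imbalance $-5$, which makes 15. The quadratics in five variables form a space of dimension 16. So a nonzero one vanishes at all roots, contradicting Lemma 2.6(iii).

(d) *At most one part has $t_A\in\{0,6\}$.* For such a part, (9) gives $\varphi_A(2)\ge g$ and $\varphi_A(4)\ge g$. By (c), all its ground states have imbalance $\pm t_A$, so it is thin.

If there were two such parts $A$ and $B$, they would be excited together at a root, with imbalances $\pm(6-t_A)$ and $\pm(6-t_B)$. The total of the other parts is then congruent to 1 modulo 3. By Lemma 5.1, these parts can be flipped to have total 1, 5 or 7.

Put $B$ in a ground state. For $A$, use either a ground state or its present state, with either sign. In this way the total of $A$ and $B$ can be made $0$, and it can be made $-6$. One of these choices gives an equicut of cost less than $g$, a contradiction.

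(e) *At most one part has $t_A=5$.* By (9), all nonconstant states of such a part cost at least $g$. So it is thin and is never excited together with another part at a root. The claim follows from Lemma 2.6(iv).

(f) *For each $t\in\{3,4\}$, at most two parts have $t_A=t$.* Suppose that three parts do, and let $A$ be any of them. We first show that $\varphi_A(t+2)\ge g$. There is nothing to prove if $|A|=t$, so let $|A|=t+2$.

For $t=3$, change the imbalance of $A$ to 5 and flip one of the other two parts. The total becomes $-1$.

For $t=4$, the reference configuration contains a part of negative imbalance $-u$, since its total is only 3. Flip that part, and proceed as follows.

- If $u\in\{1,2\}$, change $A$ to imbalance 6 and flip one of the other two parts. The total is $2u-3$.
- If $u\in\{3,4\}$, change $A$ to imbalance $-6$. The total is $2u-7$.
- If $u\in\{5,6\}$, change $A$ to imbalance 6 and flip both of the other two parts. The total is $2u-11$.

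In every case the total is $\pm1$, and only $A$ can be excited. So $\varphi_A(t+2)\ge g$. Together with (9), this shows that every state of $A$ with imbalance other than $\pm t$ costs at least $g$. Hence $A$ is never excited together with another part at a root.

On the other hand, $A$ is thin. This is clear if $|A|=t$. If $|A|=t+2$, every ground state separates one node from the rest, so it suffices to show that not all single nodes have cost zero. If they all did, (8) would give $h(A\setminus\{v\})>0$, whereas $h(A\setminus\{v\})=h(\{v\})=0$. So the three parts are thin, and Lemma 2.6(iv) is contradicted.

(g) By (d), (e) and (f), we have $N\le6$ and $P\le6+5+2\cdot4+2\cdot3=25$. The right-hand side of (10) is then at most $6+3+7=16$. This contradiction completes the proof. □

## 6. Concluding remarks

The two classes of facets rest on different obstructions to balancing. In (2), one component is too large to be offset by the ground states of all the others. In (5), the obstruction is a congruence, and no component grows with $n$. The first class attains the maximum number of components for every odd $n\ge9$. The second attains the minimum size of the largest component for every odd multiple of 7 with $n\ge97$. For the other odd $n\ge97$, we have not decided whether that minimum is seven or eight. We have also not tried to optimize the thresholds 49 and 97.

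The support of (4) is planar, whereas the components of (5) are complete graphs on seven or eight nodes. It would be interesting to know whether there are facets with arbitrarily many components, all of them planar and of bounded size.

Finally, we have not studied the separation of these inequalities. Inequality (4) seems a natural place to start, since its coefficients are $0,\pm1$ and it involves only a cycle and a packing of triangles.
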